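\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\gambles}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{How Set Algebras Embed into\\ Coherent Sets of Gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Set Algebras Embed into Coherent Sets of Gambles}
\institute{}
\maketitle

\begin{abstract}
Kohlas, Casanova and Zaffalon embed set algebras, and with them propositional
logic, into the information algebra of coherent sets of gambles, by reading
each proposition as a statement of certainty. We ask whether combination and
extraction force this reading, or whether a proposition can be represented by a
\emph{numerical} assessment instead. For a finite possibility space whose
questions include the finest one, we determine the sets that are never
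represented numerically. They form the subalgebra generated by the complements
of non-singleton blocks, and an explicit deformation of the known embedding is
numerical on every other set. We then prove a dichotomy for the fragments of
propositional logic, on infinitely many variables, that contain equality and the
constants. Under homomorphisms that preserve the variables, exactly four of them
force certainty: full, Horn, dual Horn and affine logic. Each of the others has
a numerical embedding.
\end{abstract}

\section{Introduction and Overview}

In their study of the links between desirability and information algebras,
Kohlas, Casanova and Zaffalon \cite{KCZ} showed that the set algebra of a
possibility space embeds into the algebra of coherent sets of gambles on that
space. Their embedding sends a set $S$ to the coherent set $\D_S$ which states
that $S$ is certain. In this way propositional logic becomes a part of the
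theory of imprecise probabilities. We ask whether this is the only way. Could an
implication be represented by an assessment such as $P(Y\mid X)\ge 0.9$, with
all operations still preserved exactly?

There are two operations to preserve \cite{kohlas03}: \emph{combination}, which
corresponds to conjunction, and \emph{extraction}, which corresponds to
existential quantification. Conjunction alone does not force certainty. This is
known from the acceptance rules of Levi \cite{levi} and of Lin and Kelly
\cite{linkelly}, which use numerical thresholds and yet avoid the lottery
paradox. The issue is therefore what extraction adds.

We call a coherent set \emph{qualitative} if it is unchanged when the stakes are
rescaled world by world, and \emph{numerical} otherwise. The \emph{classical}
sets, which only declare certain events to be sure, are qualitative. Our main
results are the following.
\begin{enumerate}
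\item On a finite space whose questions include the finest one, a set has a
qualitative image under every homomorphism if and only if it lies in the
subalgebra generated by the complements of non-singleton blocks
(Theorem~\ref{th:finite}).
\item On any space with at least three worlds, if all partitions are questions,
then $S\mapsto\D_S$ is the only homomorphism that keeps the space and the
questions fixed (Theorem~\ref{th:partitions}).
\item For propositional logic on infinitely many variables, the
variable-preserving homomorphisms with finite-valued target variables are
exactly the finite Boolean-valued interpretations (Theorem~\ref{th:boolean}).
\item Among the fragments of this logic that contain equality and the constants,
exactly four have only classical images under variable-preserving homomorphisms
(Theorem~\ref{th:dichotomy}). For instance, Horn logic forces certainty, whereas
the logic of two-literal clauses does not.
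\end{enumerate}

Sections~\ref{sec:des}--\ref{sec:alg} recall the framework, and
Section~\ref{sec:qual} introduces qualitative and classical sets. In
Section~\ref{sec:sets} we treat general set algebras. We turn to propositional
logic in Section~\ref{sec:logic} and to its fragments in Section~\ref{sec:frag}.

The reading of propositions as certainties goes back to Walley \cite{walley} and
de Cooman \cite{decooman}; see also \cite[Section~2.3]{CM}. The representation
theorems of \cite{kohlas18,CKZ} go in the opposite direction, from information
algebras into set algebras. To our knowledge, the homomorphisms from set
algebras into coherent sets of gambles have not been studied as a class before.

\section{Desirability}\label{sec:des}

A gamble on a non-empty set $\Omega$ is a bounded real function on $\Omega$. We
write $\gambles$ for the space of gambles, $\gambles^+$ for the non-negative
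gambles other than $0$, and $\ind_T$ for the indicator of a set $T$. The
positive and negative parts of $f$ are $f^+$ and $f^-$.

\begin{definition}[\textbf{Coherent and strictly desirable sets}]
A set $\D\subseteq\gambles$ is \emph{coherent} if it includes $\gambles^+$, does
not contain $0$, and is closed under sums and positive multiples. It is
\emph{strictly desirable} if moreover, for every $f\in\D\setminus\gambles^+$,
there is a $\delta>0$ with $f-\delta\in\D$.
\end{definition}

Let $\Phi(\Omega)$ consist of the coherent sets together with $\gambles$, which
we also count as strictly desirable. Put $\D^\circ\coloneqq\D\cup\{0\}$. Both
$\D$ and $\D^\circ$ are closed upwards in the pointwise order, and every gamble
in a coherent set has a positive supremum. For $T\subseteq\Omega$, define
\[
\D_T\coloneqq\{f\in\gambles:\inf\nolimits_T f>0\}\cup\gambles^+ ,
\]
so that $\D_\emptyset=\gambles$ and $\D_\Omega=\gambles^+$.

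A \emph{charge} is a positive linear functional on $\gambles$, that is, a
non-negative multiple of a linear prevision. We write $p(T)$ for $p(\ind_T)$,
and $\delta_\omega$ for the unit mass at $\omega$. Charges carry the topology of
pointwise convergence on $\gambles$. For $\D\in\Phi(\Omega)$, let $\M(\D)$ be
the closed convex cone of the charges that are non-negative on $\D$. By
\cite[Theorems~3.6.1 and~3.8.1]{walley}, $\M$ is a bijection between the
strictly desirable sets and the closed convex cones $K$ of charges. Its inverse
is
\[
\D^+(K)\coloneqq\{f:(\exists\delta>0)(\forall p\in K)\
p(f)\ge\delta\,p(\Omega)\}\cup\gambles^+ .
\]

\section{Questions, Algebras and Homomorphisms}\label{sec:alg}

We follow \cite{KCZ,KCZgeneral}. A \emph{question} about a space is a partition
of it. The join of two questions is their coarsest common refinement. We write
$\bot$ for the partition with one block and $\top$ for the partition into
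singletons. Two questions are \emph{independent} if every block of one meets
every block of the other. They are \emph{conditionally independent} given a
third question if their restrictions to each of its blocks are independent.

Let $\Theta$ be a non-empty set and $Q$ a family of questions about $\Theta$
that is closed under joins. For $x\in Q$, the saturation $\sigma_x(S)$ is the
union of the blocks of $x$ that meet $S$. If $\sigma_x(S)=S$, then $x$ is a
\emph{support} of $S$. The \emph{set algebra} $P_Q(\Theta)$ consists of the sets
that have a support in $Q$, with the operations $\cap$ and $\sigma_x$ and the
constants $\emptyset$ and $\Theta$.

The combination $\D_1\cdot\D_2$ in $\Phi(\Omega)$ is the least element including
$\D_1\cup\D_2$. For a question $x$ about $\Omega$, let $\gambles_x$ be the space
of \emph{$x$-measurable} gambles, those constant on each block. The extraction
$\epsilon_x(\D)$ is the least element including $\D\cap\gambles_x$. Denote by
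$\underline f_x$ and $\overline f_x$ the blockwise infimum and supremum of $f$.
If $\D_1\cdot\D_2$ and $\D$ are coherent, the definitions give
\begin{equation}\label{eq:ops}
(\D_1\cdot\D_2)^\circ=\D_1^\circ+\D_2^\circ,\qquad
\epsilon_x(\D)^\circ=\{f:\underline f_x\in\D^\circ\}.
\end{equation}
Hence, for $f\in\D^\circ$,
\begin{equation}\label{eq:env}
\epsilon_x(\D)=\D\ \Rightarrow\ \underline f_x\in\D^\circ,\qquad\quad
\epsilon_x(\D)=\gambles^+\ \Rightarrow\ \overline f_x\ge0 .
\end{equation}

\begin{definition}[\textbf{Homomorphism}]
Let $\Psi$ be a subalgebra of $P_Q(\Theta)$. A \emph{homomorphism} is a map
$F:\Psi\to\Phi(\Omega)$, together with a map $h$ from $Q$ to the questions about
$\Omega$ that preserves order, joins and conditional independence, such that:
\begin{enumerate}
\item $F(S\cap T)=F(S)\cdot F(T)$;
\item $F(\emptyset)=\gambles$ and $F(\Theta)=\gambles^+$;
\item $F(\sigma_x(S))=\epsilon_{h(x)}(F(S))$.
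\end{enumerate}
It is an \emph{embedding} if $F$ and $h$ are one-to-one.
\end{definition}

By \cite[Theorem~4]{KCZ}, the map $S\mapsto\D_S$, with $\Omega=\Theta$ and $h$
the identity, is an embedding. When dealing with gambles we write $x$ for
$h(x)$. Note that $S\subseteq T$ implies $F(T)\subseteq F(S)$. Note also that if
$\bot\in Q$, then $F(S)$ is coherent for all $S\neq\emptyset$, because
$\sigma_\bot(S)=\Theta$.

\section{Qualitative and Classical Sets of Gambles}\label{sec:qual}

We now make precise what it means to carry no numerical information.

\begin{definition}[\textbf{Qualitative and classical sets}]
An element $\D\in\Phi(\Omega)$ is \emph{qualitative} if $wf\in\D$ whenever
$f\in\D$ and $w$ is a gamble with $\inf w>0$. Otherwise it is \emph{numerical}.
It is \emph{classical} if $\D=\bigcup_{T\in\mathcal F}\D_T$ for a filter
$\mathcal F$ of subsets of $\Omega$, possibly improper.
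\end{definition}

A coherent qualitative set gives every event lower probability $0$ or $1$, since
the gambles $\ind_T-\mu$ with $0<\mu<1$ are rescalings of one another. On a
finite space, $\D$ is qualitative exactly when membership of $f$ depends only on
the signs of its values, and the classical sets are just the sets $\D_T$.

\begin{lemma}\label{le:qual}
The following hold in $\Phi(\Omega)$.
\begin{enumerate}
\item $\D$ is qualitative if and only if $f\in\D$ implies $\min(f,2f)\in\D$.
\item The qualitative sets are closed under combination and extraction, and so
are the strictly desirable sets.
\item $\D$ is classical if and only if it is qualitative and strictly desirable.
\end{enumerate}
\end{lemma}

\begin{proof}
The element $\gambles$ has all these properties, so we consider coherent sets
only.

1. We have $\min(f,2f)=wf$ for a $w$ with values in $\{1,2\}$. Conversely,
iteration gives $f^+-2^nf^-\in\D$, and $wf\ge(\inf w)(f^+-2^nf^-)$ for large
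$n$.

2. Let $f=f_1+f_2\neq0$ with $f_i\in\D_i^\circ$. In the qualitative case use
$wf=wf_1+wf_2$. In the strictly desirable case, if $f\notin\gambles^+$ then some
$f_i$ takes a negative value, and a positive constant can be subtracted from it.
For extraction, use \eqref{eq:ops} and the fact that $f\mapsto\min(f,2f)$ and
$f\mapsto f-\delta$ commute with blockwise infima.

3. Each $\D_T$ has both properties, and they pass to unions. Conversely, let
$\mathcal F$ consist of the sets $T$ with $\eta-\ind_{T^c}\in\D$ for all
$\eta>0$. It is a proper filter, by coherence. If $T\in\mathcal F$ and
$\inf_Tf=\eta>0$, then $f\ge\eta-\lambda\ind_{T^c}$ for large $\lambda$. So
$\D_T\subseteq\D$.

Now let $f\in\D\setminus\gambles^+$. Choose $\delta>0$ with
$g\coloneqq f-2\delta\in\D$, and put $T\coloneqq\{f>\delta\}$. For every
$\lambda>0$,
\[
\sup g-\lambda\delta\,\ind_{T^c}\ \ge\ g^+-\lambda g^-\in\D .
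\]
Hence $T\in\mathcal F$, and clearly $f\in\D_T$. \qed
\end{proof}

For a cone $K$ of charges, let $\sigma_x(K)$ be the set of charges that agree on
$\gambles_x$ with a member of $K$. We call $K$ a \emph{face} if $q+r\in K$
implies $q\in K$ for all charges $q,r$. The first two items below are standard,
see \cite{CKZ}; we include the short arguments.

\begin{lemma}\label{le:dual}
Let $\D,\D_1,\D_2\in\Phi(\Omega)$.
\begin{enumerate}
\item $\M(\D_1\cdot\D_2)=\M(\D_1)\cap\M(\D_2)$, provided that $\D_1\cdot\D_2$ is
coherent or both factors are strictly desirable.
\item $\M(\epsilon_x(\D))=\sigma_x(\M(\D))$.
\item A strictly desirable $\D$ is classical if and only if $\M(\D)$ is a face.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\D,\D_1,\D_2$ are coherent, since $\M(\gambles)=\{0\}$.

1. The first case follows from \eqref{eq:ops}. If the combination is not
coherent, then $0=f_1+f_2$ with $f_i\in\D_i$ and, say, $f_1\notin\gambles^+$.
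Choose $\delta>0$ with $f_1-\delta\in\D_1$. A charge $p$ in both cones satisfies
$\delta p(\Omega)\le p(f_1)=-p(f_2)\le0$, so $p=0$.

2. The inclusion $\supseteq$ follows from \eqref{eq:ops}. Let
$p\in\M(\epsilon_x(\D))$. On $\gambles_x$ it is dominated by the sublinear
functional $f\mapsto p(\Omega)\inf\{\mu:\mu-f\in\D\}$. The Hahn--Banach theorem
gives a dominated extension to $\gambles$, and this extension is non-negative on
$\D$.

3. If $\D$ is given by a filter $\mathcal F$, then $\M(\D)$ consists of the
charges with $p(T^c)=0$ for all $T\in\mathcal F$, and this is a face.
Conversely, let $\M(\D)$ be a face and $\inf w>0$. For $p\in\M(\D)$, the charge
$g\mapsto p(wg)$ is dominated by $(\sup w)p$, so it lies in $\M(\D)$. If
$f-\delta\in\D$, then $p(wf)\ge\delta p(w)\ge\delta(\inf w)p(\Omega)$ for all
$p\in\M(\D)$, and so $wf\in\D$. Thus $\D$ is qualitative, and
Lemma~\ref{le:qual} applies. \qed
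\end{proof}

These lemmas give a way to construct homomorphisms. Suppose that closed convex
cones $K(S)$ are given, that $K(\Theta)$ is the cone of all charges, and that
\begin{equation}\label{eq:K}
K(\emptyset)=\{0\},\quad K(S\cap T)=K(S)\cap K(T),\quad
K(\sigma_x(S))=\sigma_x(K(S)).
\end{equation}
Then $S\mapsto\D^+(K(S))$ is a homomorphism. Its value at $S$ is numerical
exactly when $K(S)$ is not a face.

\section{Homomorphisms of Set Algebras}\label{sec:sets}

Before stating the main result of this section, we need two lemmas. In both,
$F$ is a homomorphism from a subalgebra $\Psi$ of $P_Q(\Theta)$ to an arbitrary
$\Phi(\Omega)$. The first concerns information about a question that can be
split into two pieces, neither of which says anything about that question.

\begin{lemma}\label{le:split}
Let $S$ have support $x$, and let $S=R_1\cap R_2$, where $R_i\in\Psi$ and
$\sigma_x(R_i)=\Theta$ for $i=1,2$. Then $F(S)$ is qualitative.
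\end{lemma}

\begin{proof}
We may assume that $F(S)$ is coherent. Let $f\in F(S)$. By \eqref{eq:env},
$g\coloneqq\underline f_x$ belongs to $F(S)^\circ$. So $g=k+l$ with
$k\in F(R_1)^\circ$ and $l\in F(R_2)^\circ$. Both $k$ and $l$ lie in
$F(S)^\circ$, and the two parts of \eqref{eq:env} give
\[
\underline k_x,\ \underline l_x\in F(S)^\circ,\qquad
\overline k_x,\ \overline l_x\ge0 .
\]
Since $g$ is $x$-measurable, $\underline k_x=g-\overline l_x\le g$, and likewise
$\underline l_x\le g$. We also have $\underline k_x+\underline l_x\le k+l=g$.
Therefore
\[
\min(f,2f)\ \ge\ \min(g,2g)\ \ge\ \underline k_x+\underline l_x\in F(S)^\circ .
\]
As $\min(f,2f)\neq0$, it belongs to $F(S)$. Now apply Lemma~\ref{le:qual}. \qed
\end{proof}

\begin{lemma}\label{le:strict}
Let $\bot\in Q$. Let $S,C\in\Psi$ have supports $x,y$ such that $h(x)$ and
$h(y)$ are independent. Suppose that some $R\in\Psi$ satisfies
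$\sigma_x(R)=\Theta$ and $C\cap R=C\cap S\neq\emptyset$. Then $F(S)$ is strictly
desirable.
\end{lemma}

\begin{proof}
Let $f\in F(S)\setminus\gambles^+$. Replacing $f$ by $\underline f_x$, we may
assume that it is $x$-measurable. Since $F(S)\subseteq F(C\cap R)$, there is a
$g\in F(C)^\circ$ with $f-g\in F(R)^\circ$. Replacing $g$ by $\underline g_y$,
we may assume that it is $y$-measurable. Moreover $g\neq0$, for otherwise
\eqref{eq:env} would give $f\ge0$.

Since $F(R)\subseteq F(C\cap S)$, we obtain in the same way $f-g\ge f'+g'$,
where $f'\in F(S)^\circ$ is $x$-measurable and $g'\in F(C)^\circ$ is
$y$-measurable. Thus $f-f'\ge g+g'$. By independence,
$f-f'\ge\delta\coloneqq\sup(g+g')$, and $\delta>0$ because $g+g'\in F(C)$. Hence
$f-\delta/2\ge f'+\delta/2\in F(S)$. \qed
\end{proof}

Let now $\Theta$ be finite and $\top\in Q$, so that $P_Q(\Theta)$ contains all
subsets of $\Theta$. Let $\G$ be the subalgebra generated by the sets
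$\Theta\setminus B$, where $B$ is a block of a question in $Q$ and $|B|\ge2$.
For $0<c<1/|\Theta|$, define the following cones of charges on $\Theta$:
\[
K_\theta\coloneqq\{p:\ p(\{\theta\})\le c\,p(T^c)
\text{ for all }T\in\G\text{ with }\theta\notin T\},\qquad
K(S)\coloneqq\bigcap_{\theta\notin S}K_\theta .
\]
If $\G=\{\emptyset,\Theta\}$, this is essentially Levi's rule \cite{levi}, which
rejects a world when its probability is below a threshold. In general we require
a small conditional probability given each $T^c$ that contains the world.

\begin{theorem}\label{th:finite}
Let $\Theta$ be finite and $\top\in Q$.
\begin{enumerate}
\item If $S\in\G$, then $F(S)$ is qualitative for every $\Omega$ and every
homomorphism $F:P_Q(\Theta)\to\Phi(\Omega)$.
\item For $0<c<1/|\Theta|$, the map $F_c(S)\coloneqq\D^+(K(S))$, with $h$ the
identity, is an embedding of $P_Q(\Theta)$ into $\Phi(\Theta)$. We have
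$F_c(S)=\D_S$ for $S\in\G$, and $F_c(S)$ is numerical for every $S\notin\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $S=\Theta\setminus B$, where $B$ is a block of $x$ containing distinct
worlds $\theta_1,\theta_2$. Lemma~\ref{le:split} applies with
$R_i=S\cup\{\theta_i\}$. The claim extends from these generators to $\G$ by
Lemma~\ref{le:qual}.

2. We verify \eqref{eq:K}. Clearly $K$ preserves intersections, and $K(S)$
contains every charge concentrated on $S$. If $S\subseteq T\in\G$ and
$p\in K(S)$, summing over $\theta\notin T$ gives $p(T^c)\le c|\Theta|\,p(T^c)$.
So
\begin{equation}\label{eq:null}
S\subseteq T\in\G,\quad p\in K(S)\quad\Longrightarrow\quad p(T^c)=0 .
\end{equation}
In particular $K(\emptyset)=\{0\}$, and $F_c(S)=\D_S$ for $S\in\G$.

We claim that $\sigma_x(K(U))=K(U)$ whenever $U$ has support $x$. Let
$p\in K(U)$, let $p'$ agree with $p$ on $\gambles_x$, and let $\theta\notin U$.
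The block $B$ of $x$ containing $\theta$ is disjoint from $U$. If $|B|\ge2$,
then $p'(B)=p(B)=0$ by \eqref{eq:null}, so $p'\in K_\theta$. Suppose that
$B=\{\theta\}$, and let $T\in\G$ omit $\theta$. Then $\sigma_x(T)$ belongs to
$\G$ and also omits $\theta$. Hence
\[
p'(\{\theta\})=p(\{\theta\})\le c\,p(\sigma_x(T)^c)
=c\,p'(\sigma_x(T)^c)\le c\,p'(T^c).
\]
So again $p'\in K_\theta$, and the claim holds.

Take $U=\sigma_x(S)$. From $K(S)\subseteq K(U)$ and the claim we get
$\sigma_x(K(S))\subseteq K(U)$. Conversely, let $p\in K(U)$. In every block of
$x$ that meets $S$, move all the mass to a point of $S$. The resulting charge
belongs to $K(U)$ by the claim, and it vanishes on $U\setminus S$. So it belongs
to $K(S)$. This proves \eqref{eq:K}.

Taking $T=\emptyset$ shows that $\delta_\theta\in K(S)$ if and only if
$\theta\in S$. Therefore $F_c$ is one-to-one.

Finally, let $S\notin\G$. The least member of $\G$ including $S$ contains a
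world $\theta\notin S$. Every $T\in\G$ that omits $\theta$ must then omit a
point of $S$. It follows that $c\,\delta_\theta+\sum_{s\in S}\delta_s$ belongs
to $K(S)$, whereas $c\,\delta_\theta$ does not. So $K(S)$ is not a face. \qed
\end{proof}

\begin{example}
Take two binary variables $X,Y$, with the sets of variables as questions, and
let $c=0.1$. The complements of the members of $\G$ are the unions of rows and
columns of $\{0,1\}^2$. So $F_c$ represents each literal by certainty. It
represents the implication $X\to Y$ by the two constraints
\[
P(Y\mid X)\ge0.9,\qquad P(\neg X\mid\neg Y)\ge0.9 ,
\]
read with their denominators cleared.
\end{example}

With enough questions, no such deformation exists. In the next theorem $\Theta$
may be infinite.

\begin{theorem}\label{th:partitions}
Let $Q$ consist of all partitions of $\Theta$, and let
$F:P_Q(\Theta)\to\Phi(\Omega)$ be a homomorphism.
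\begin{enumerate}
\item If $|\Theta|\ge3$, then all values of $F$ are qualitative.
\item If $|\Theta|\ge4$ and $h(\bot)=\bot$, then all values of $F$ are
classical.
\item If $|\Theta|\ge3$, $\Omega=\Theta$ and $h$ is the identity, then
$F(S)=\D_S$ for all $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\emptyset\neq S\neq\Theta$, and put $x\coloneqq\{S,S^c\}$.

1. If $|S^c|\ge2$, apply Lemma~\ref{le:split} as in the previous proof. This
covers all singletons. If $|S^c|=1$, then $S=\sigma_x(\{s\})$ for any $s\in S$,
and Lemma~\ref{le:qual} applies.

2. Suppose first that $|S|,|S^c|\ge2$. Let $C$ consist of one point of $S$ and
one of $S^c$. Then $x$ and $y\coloneqq\{C,C^c\}$ are independent. Since $h$
preserves conditional independence and $h(\bot)=\bot$, so are $h(x)$ and $h(y)$.
Lemma~\ref{le:strict} with $R=S\cup C^c$ shows that $F(S)$ is strictly
desirable. Every singleton is an intersection of two such sets $S$, and the
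complement of a singleton is a saturation of another singleton. Now use item~1
and Lemma~\ref{le:qual}.

3. The set $F(S)$ is coherent and qualitative, and it is determined by its
intersection with the plane $\gambles_x$. Of the two open quadrants with mixed
signs, each is either included in $F(S)$ or disjoint from it, and at most one is
included. So $F(S)$ is $\gambles^+$, $\D_S$ or $\D_{S^c}$, and the same holds
for $F(S^c)$. Their combination is $\gambles$, hence
$\{F(S),F(S^c)\}=\{\D_S,\D_{S^c}\}$.

Suppose that $F(S)=\D_{S^c}$ and $F(S^c)=\D_S$. By symmetry we may assume
$|S|\ge2$. For $s\in S$ we have $F(\{s\})=\D_U$, where $U$ is $\{s\}$ or its
complement. In both cases $U$ meets $S$. Then
$F(\emptyset)=F(\{s\})\cdot F(S^c)=\D_{U\cap S}$ is coherent, a contradiction.
\qed
\end{proof}

The bound $|\Theta|\ge3$ is sharp by Theorem~\ref{th:finite}, since
$\G=\{\emptyset,\Theta\}$ on two worlds. The next example shows that both
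hypotheses of item~2 are needed.

\begin{example}
Let $\Omega=\Theta\times\{0,1\}$, and let $h(x)$ have the blocks $B\times\{0\}$
and $B\times\{1\}$, for $B\in x$. For $S\neq\emptyset$ put
\[
F(S)\coloneqq\{f\neq0:\ f(\cdot,0)\in\D_S^\circ,\ f(\cdot,1)\ge0\}.
\]
This states that $S$ is certain given that the second coordinate is $0$.
Applying \eqref{eq:ops} to each copy of $\Theta$ shows that $F$, with
$F(\emptyset)=\gambles$, is an embedding. For $\emptyset\neq S\neq\Theta$, the
set $F(S)$ is not strictly desirable, since it contains a gamble outside
$\gambles^+$ that vanishes on $\Theta\times\{1\}$. If $|\Theta|=3$, we may
redefine $h(\bot)\coloneqq\bot$, because two questions about $\Theta$ are then
independent only if one of them is $\bot$.
\end{example}

We end this section with the multivariate case. Let
$\Theta=\prod_{i\in I}\Theta_i$, where $I\neq\emptyset$ and $|\Theta_i|\ge2$.
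The questions are the finite sets $J\subseteq I$, and two worlds lie in the same
block of $J$ if they agree on $J$. A homomorphism is \emph{variable-preserving}
if $\Omega=\prod_{i\in I}\Omega_i$, for arbitrary non-empty sets $\Omega_i$, and
$h(J)=J$ for all $J$.

\begin{corollary}\label{co:multi}
If $S$ has a support $J\neq I$, then its image under every variable-preserving
homomorphism is classical. For infinite $I$, this applies to every $S$. For
finite $\Theta$, the image of $S$ is classical under all these homomorphisms if
and only if $S=\bigcap_{i\in I}\sigma_{I\setminus\{i\}}(S)$.
\end{corollary}

\begin{proof}
Let $S\neq\emptyset$. Choose $i\notin J$, and let $C$ be a block of the question
$\{i\}$. Apply Lemma~\ref{le:split} to $S\cup C$ and $S\cup C^c$, and
Lemma~\ref{le:strict} with $R=S\cup C^c$. By Lemma~\ref{le:qual}, the image of
$S$ is classical.

For finite $\Theta$, the stated equation says that $S$ is an intersection of
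sets with supports different from $I$. Such intersections have classical images
by Lemma~\ref{le:qual}. They form a subalgebra that contains the generators of
$\G$. So every other set lies outside $\G$, and $F_c$ is numerical on it. \qed
\end{proof}

\section{Propositional Logic}\label{sec:logic}

From now on $\Theta=\{0,1\}^{\mathbb N}$, the questions are the finite sets of
variables, and all homomorphisms are variable-preserving. The set algebra
$P_Q(\Theta)$ consists of the propositional formulas $\varphi$, each identified
with its set of models. The formula $\sigma_J(\varphi)$ results from quantifying
existentially the variables outside $J$. Capital letters such as $X,Y,Z$ denote
variables.

By Corollary~\ref{co:multi}, every homomorphism has only classical values. For
finite-valued target variables we can list all homomorphisms.

\begin{theorem}\label{th:boolean}
Let every $\Omega_i$ be finite. The variable-preserving homomorphisms
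$F:P_Q(\{0,1\}^{\mathbb N})\to\Phi(\Omega)$ are exactly the maps
\[
F(\varphi)=\D_{G(\varphi)},\qquad
G(\varphi)=\{\omega:\ (\pi_i(\omega_i)_j)_{i\in\mathbb N}\in\varphi
\text{ for }j=1,\dots,k\},
\]
where $k\ge1$ and the maps $\pi_i:\Omega_i\to\{0,1\}^k$ are onto. In particular,
if $\Omega=\Theta$, then $F$ is the map $\varphi\mapsto\D_\varphi$, up to
exchanging the two values of some variables.
\end{theorem}

\begin{proof}
Each such $G$ preserves intersections and the two constants. It preserves
saturations because the $\pi_i$ are onto. So $F$ is a homomorphism.

Conversely, let $F$ be a homomorphism and let $\varphi$ have support $J$. Then
$F(\varphi)$ is given by a filter $\mathcal F$, and
$F(\varphi)=\epsilon_J(F(\varphi))=\bigcup_{T\in\mathcal F}\D_{\sigma_J(T)}$.
The sets $\sigma_J(T)$ form a finite, downward directed family. So
$F(\varphi)=\D_{G(\varphi)}$, where $G(\varphi)$ is its least member. Since
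$T\mapsto\D_T$ is an embedding, $G$ is a homomorphism of set algebras.

For $i\neq j$, call $a\in\Omega_i$ and $b\in\Omega_j$ \emph{neighbours} if the
worlds with these two coordinates lie in $G(X_i=X_j)$. As
$\sigma_{\{i\}}(X_i=X_j)=\Theta$, every $a\in\Omega_i$ has a neighbour in every
other $\Omega_j$. As $G$ is monotone and preserves intersections, the relation
is transitive across three distinct indices. So two elements of $\Omega_i$ with
a common neighbour in $\Omega_j$ have the same neighbours in any third
$\Omega_l$. Exchanging $j$ and $l$, they have the same neighbours in $\Omega_j$
too. Adding such pairs therefore gives an equivalence relation on the disjoint
union of the $\Omega_i$. Let $A$ be the set of its classes. The quotient maps
$\pi_i:\Omega_i\to A$ are onto.

Let $R\subseteq\{0,1\}^n$, and let $\mathbf X,\mathbf Y$ be disjoint $n$-tuples
of distinct variables. The formulas $R(\mathbf X)$ and $R(\mathbf Y)$ have the
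same conjunction with $\mathbf X=\mathbf Y$. Comparing any two tuples with a
fresh one, we see that membership of $\omega$ in $G(R(\mathbf X))$ depends only
on the $n$-tuple of classes of its $\mathbf X$-coordinates, and not on the
choice of $\mathbf X$. This defines a relation $R^A\subseteq A^n$.

The map $R\mapsto R^A$ preserves equality, conjunction and existential
quantification, and hence also inclusion. So it sends the graph of a Boolean
function to the graph of an operation on $A$, and it respects composition. Thus
$A$ satisfies all identities of the two-element Boolean algebra. Moreover
$0\neq1$ in $A$, because $G(\emptyset)=\emptyset$. Being finite, $A$ is
isomorphic to $\{0,1\}^k$ for some $k\ge1$. Finally, $R$ is defined by an
equation $t=1$ for a Boolean term $t$. The same equation defines $R^A$, and it
holds in $\{0,1\}^k$ exactly when it holds in every coordinate. \qed
\end{proof}

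\section{Fragments of Propositional Logic}\label{sec:frag}

A weaker logic imposes fewer conditions on a homomorphism. We now determine how
much logic is needed to force certainty.

\begin{definition}[\textbf{Fragment}]
A \emph{fragment} is a subalgebra of $P_Q(\{0,1\}^{\mathbb N})$ that is
invariant under permutations of the variables and contains the formulas $X=0$,
$X=1$ and $X=Y$.
\end{definition}

Fragments correspond to the Boolean co-clones containing both constants, which
are known from Post's classification \cite{post}. We use the following
consequence; see \cite{plain} for the descriptions by clauses. Each of the seven
classes below is a fragment. Every fragment either \emph{equals} one of these
four:
\begin{itemize}
\item the \emph{full} logic;
\item the \emph{Horn} formulas, which are conjunctions of clauses with at most
one positive literal;
\item the \emph{dual Horn} formulas, obtained from them by exchanging $0$ and
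$1$;
\item the \emph{affine} formulas, which are conjunctions of linear equations
modulo $2$;
\end{itemize}
or \emph{is included in} one of these three:
\begin{itemize}
\item $\Psi_2$, the conjunctions of clauses with at most two literals;
\item $\Psi_+$, the conjunctions of clauses of the forms
$X_1\vee\dots\vee X_n$, $\neg X\vee Y$ and $\neg X$;
\item $\Psi_-$, obtained from $\Psi_+$ by exchanging $0$ and $1$.
\end{itemize}

Given a homomorphism $F$ on a fragment, write $p\Vdash\varphi$ for
$p\in\M(F(\varphi))$. By Lemma~\ref{le:dual}, the following rules hold for
formulas of the fragment.
\begin{description}
\item[R1] The charges $p$ with $p\Vdash\varphi$ form a closed convex cone.
\item[R2] If $p\Vdash\varphi$ and $p\Vdash\psi$, and $\varphi\wedge\psi$ is
satisfiable and entails $\chi$, then $p\Vdash\chi$.
\item[R3] If $\varphi$ has support $J$, then whether $p\Vdash\varphi$ depends
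only on the restriction of $p$ to $\gambles_J$.
\item[R4] If $\sigma_J(\varphi)=\Theta$, then every $p$ agrees on $\gambles_J$
with some $p'\Vdash\varphi$.
\end{description}
In R4 we say that $p'$ \emph{extends} $p$ from $J$. Auxiliary variables are
always chosen fresh.

\begin{lemma}\label{le:cancel}
In every fragment, if $q+r\Vdash X=Y$ and $r\Vdash X=Y$, then $q\Vdash X=Y$.
\end{lemma}

\begin{proof}
From $\{X,Y\}$, extend $q$ to $q_1\Vdash Z=X$ and to $q_2\Vdash Z=Y$, and extend
$r$ to $r'\Vdash Z=X$. Then also $r'\Vdash Z=Y$.

The charge $q_1+r'$ satisfies $X=Y$ by R3 and $Z=X$ by R1, so it satisfies
$Z=Y$. Adding $q_2$, we get $q_1+q_2+r'\Vdash Z=Y$. Symmetrically,
$q_1+q_2+r'\Vdash Z=X$. By R2 and R3, $2q+r\Vdash X=Y$. Repeating the argument
gives $q+2^{-n}r\Vdash X=Y$ for all $n$, and the cone is closed. \qed
\end{proof}

\begin{proposition}\label{pr:rigid}
Every variable-preserving homomorphism on the Horn or the affine fragment has
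only classical values.
\end{proposition}

\begin{proof}
\emph{Step 1: $\M(F(X=Y))$ is a face.} Let $q+r\Vdash X=Y$. All extensions in
this step are from $\{X,Y\}$.

In the Horn case, extend $q$ and $r$ to
\[
q'\Vdash(Z=1\wedge U=X\wedge V=Y),\qquad r'\Vdash(Z=0\wedge U=0\wedge V=0).
\]
Both satisfy the Horn formula $U=XZ\wedge V=YZ$, where a product denotes a
conjunction. Hence $q'+r'\Vdash U=V$. Since $r'\Vdash U=V$,
Lemma~\ref{le:cancel} gives $q'\Vdash U=V$. So $q'\Vdash X=Y$, and
$q\Vdash X=Y$ by R3.

In the affine case, write $d$ for the term $X\oplus Y$. Extend $q$ to $q_1$ and
$q_2$, and $r$ to $r'$, so that
\[
q_1\Vdash(U=d\wedge V=0),\quad q_2\Vdash(U=0\wedge V=d),\quad
r'\Vdash(U=d\wedge V=d).
\]
The charge $q_1+r'$ satisfies $X=Y$ and $U=d$, and hence $U=0$. So
$q_1+q_2+r'\Vdash U=0$. Symmetrically it satisfies $V=0$, and therefore $U=V$.
Since $r'\Vdash U=V$, Lemma~\ref{le:cancel} gives $q_1+q_2\Vdash U=V$. Both
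$q_1$ and $q_2$ satisfy $U\oplus V=d$. Hence $q_1+q_2\Vdash X=Y$, and
$2q\Vdash X=Y$ by R3.

\emph{Step 2: reduction to equations.} Every formula of either fragment is a
conjunction of equations $s=t$. The terms are products of variables and
constants in the Horn case, and sums modulo $2$ in the affine case. Indeed, the
Horn clause $X_1\cdots X_n\to Y$ is the equation $X_1\cdots X_nY=X_1\cdots X_n$,
where $Y$ may be the constant $0$. By Lemma~\ref{le:qual}, it suffices to treat
a single satisfiable equation $\varphi$, with variables $J$.

Let $q+r\Vdash\varphi$. Extend $q$ and $r$ from $J$ to charges $q'$ and $r'$
satisfying $U=s\wedge V=t$. Then $q'+r'\Vdash U=V$, so $q'\Vdash U=V$ by Step~1.
Hence $q'\Vdash\varphi$ and $q\Vdash\varphi$. So $\M(F(\varphi))$ is a face.

\emph{Step 3: $F(\varphi)$ is strictly desirable.} First, $F(Z=1)$ is strictly
desirable, by Lemma~\ref{le:strict} with $S=(Z=1)$, $C=(U=1)$ and $R=(U=Z)$. Let
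$\rho$ be $Z\to\varphi$ in the Horn case, and $Z=s\oplus t\oplus1$ in the affine
case. Then $\rho$ belongs to the fragment, $\sigma_J(\rho)=\Theta$, and
$\varphi=\sigma_J(\rho\wedge Z=1)$.

Let $f\in F(\varphi)\setminus\gambles^+$, which we may take $J$-measurable.
Write $f=g+k$ with $g\in F(Z=1)^\circ$ and $k\in F(\rho)^\circ$. If $g\ge0$,
then $f\in F(\rho)^\circ$, and \eqref{eq:env} gives $f\ge0$, which is false. So
$g-\delta\in F(Z=1)$ for some $\delta>0$. Then $f-\delta$ is a $J$-measurable
member of $F(\rho\wedge Z=1)$, and hence belongs to $F(\varphi)$.

By Lemma~\ref{le:dual}, $F(\varphi)$ is classical. \qed
\end{proof}

For the remaining fragments we construct a numerical embedding. It joins two
ordinary models of a formula to a third assignment, which satisfies the binary
implications only on average, as in the usual linear relaxation.

\begin{proposition}\label{pr:flexible}
Each of $\Psi_2$ and $\Psi_+$ has a variable-preserving embedding $F$, with
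$|\Omega_i|=6$ for all $i$, such that $F(X=Y)$ is numerical.
\end{proposition}

\begin{proof}
Let $\Omega_i$ consist of the triples $(a_i,b_i,e_i)\in\{0,1\}^3$ with
$e_i\in\{a_i,b_i\}$. A world is then a triple $(a,b,e)$ of truth assignments,
and every literal $\ell$ satisfies
\begin{equation}\label{eq:between}
\ell(e)\in\{\ell(a),\ell(b)\}.
\end{equation}
Write $p[\ell]$ for $p(\{\ell(e)=1\})$. Let $\Lambda$ be the set of all literals
in the case of $\Psi_2$, and the set of positive literals in the case of
$\Psi_+$. Let $K(\varphi)$ be the closed convex cone of the charges $p$ such
that:
\begin{enumerate}
\item[(i)] $p(\{a\notin\varphi\text{ or }b\notin\varphi\})=0$;
\item[(ii)] $p[\ell]\le p[\ell']$ whenever $\ell,\ell'\in\Lambda$ and $\varphi$
entails $\ell\to\ell'$.
\end{enumerate}
Then $K(\emptyset)=\{0\}$, and $K(\Theta)$ contains all charges. We verify the
rest of \eqref{eq:K}.

\emph{Step 1: condition (ii) can be checked clause by clause.} Let $\varphi$ be
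satisfiable. Fix a presentation of $\varphi$ by clauses of the permitted forms,
with no variable repeated in a clause. Draw an \emph{arc} from $\ell$ to $\ell'$
if $\ell,\ell'\in\Lambda$ and $\neg\ell\vee\ell'$ is one of the clauses. This is
the familiar implication graph \cite{APT}. We claim that, given (i), the
inequalities along arcs imply (ii).

Suppose that $\varphi$ entails $\ell\to\ell'$. If $\varphi$ entails $\neg\ell$,
then $p[\ell]=0$ by (i) and \eqref{eq:between}. If it entails $\ell'$, then
likewise $p[\ell']=p(\Omega)$. Otherwise, there are a model $\alpha$ in which
$\ell$ is true and a model $\beta$ in which $\ell'$ is false. Let $W$ be the set
of literals reachable from $\ell$ along arcs, including $\ell$. They are all
true in $\alpha$, so we can modify $\beta$ by making them all true.

Only a clause containing the negation of a literal in $W$ could be violated by
this change. Such a clause is not a unit clause, since $\alpha$ satisfies it. So
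it gives an arc, and its other literal lies in $W$. The modified assignment is
therefore a model. It makes $\ell$ true, and hence $\ell'$. As $\ell'$ was false
in $\beta$, we have $\ell'\in W$. The inequalities along a path from $\ell$ to
$\ell'$ now give $p[\ell]\le p[\ell']$, which proves the claim.

\emph{Step 2: combination.} If $\varphi\wedge\psi$ is satisfiable, joining the
two presentations gives $K(\varphi\wedge\psi)=K(\varphi)\cap K(\psi)$ by Step~1.
If it is not, both sides are $\{0\}$ by (i).

\emph{Step 3: extraction.} We may assume that $\varphi$ is satisfiable. A
formula with support $J$ has a presentation in the variables of $J$, obtained by
substituting constants for the other variables. By Step~1, membership in
$K(\sigma_J(\varphi))$ thus depends only on the restriction to $\gambles_J$.
Since $K(\varphi)\subseteq K(\sigma_J(\varphi))$, we get
$\sigma_J(K(\varphi))\subseteq K(\sigma_J(\varphi))$.

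For the converse we restore the quantified variables one at a time. So let
$\varphi$ have support $J\cup\{Z\}$, with $Z\notin J$, and let
$p\in K(\sigma_J(\varphi))$. Outside a $p$-null set, both $a$ and $b$ satisfy
$\sigma_J(\varphi)$. There we change the $Z$-coordinate of the world in two
ways.
\begin{itemize}
\item Give $a_Z$ and $b_Z$ the least values for which $a$ and $b$ satisfy
$\varphi$, and put $e_Z=\min(a_Z,b_Z)$.
\item Give them the greatest such values, and put $e_Z=\max(a_Z,b_Z)$.
\end{itemize}
Let $p^-$ and $p^+$ be the respective images of $p$. Both agree with $p$ on
$\gambles_J$ and satisfy (i) for $\varphi$, and $p^-[Z]\le p^+[Z]$.

Let $\ell$ and $\ell'$ range over the literals of $\Lambda$, with variables in
$J$, for which $\varphi$ entails $\ell\to Z$ and $Z\to\ell'$ respectively. Then
\[
p[\ell]\le p[\ell'],\qquad p^-[Z]\le p[\ell'],\qquad p[\ell]\le p^+[Z].
\]
The first inequality holds because $\sigma_J(\varphi)$ entails $\ell\to\ell'$.
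For the second, $e_Z=1$ after the first change forces $\ell'(a)=\ell'(b)=1$, and
so $\ell'(e)=1$. For the third, $\ell(e)=1$ forces $\ell(a)=1$ or $\ell(b)=1$,
and so $e_Z=1$ after the second change.

Consequently, some convex combination $p'$ of $p^-$ and $p^+$ satisfies
$p[\ell]\le p'[Z]\le p[\ell']$ for all these $\ell$ and $\ell'$. Take a
presentation of $\varphi$ in the variables $J\cup\{Z\}$. The inequalities just
obtained cover all arcs involving $Z$, since an arc and its contrapositive give
the same inequality. The other arcs are entailed by $\sigma_J(\varphi)$. By
Step~1, $p'\in K(\varphi)$. This proves \eqref{eq:K}.

\emph{Step 4.} The homomorphism $F(\varphi)\coloneqq\D^+(K(\varphi))$ is
one-to-one, since the unit mass at $(\theta,\theta,\theta)$ lies in $K(\varphi)$
exactly when $\theta\in\varphi$. Finally, take two worlds with $a_X=a_Y=0$ and
$b_X=b_Y=1$, one with $(e_X,e_Y)=(0,1)$ and the other with $(e_X,e_Y)=(1,0)$.
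The sum of their unit masses lies in $K(X=Y)$, but neither summand does. So
$K(X=Y)$ is not a face. \qed
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{th:dichotomy}
Let $\Psi$ be a fragment of propositional logic.
\begin{enumerate}
\item If $\Psi$ is the full, Horn, dual Horn or affine fragment, then every
variable-preserving homomorphism on $\Psi$ has only classical values, whatever
the sets $\Omega_i$.
\item Otherwise, $\Psi$ has a variable-preserving embedding, with six-valued
variables, that represents $X=Y$ numerically.
\end{enumerate}
\end{theorem}

\begin{proof}
Exchanging $0$ and $1$ is an automorphism of the set algebra. So the dual Horn
fragment and $\Psi_-$ reduce to the Horn fragment and $\Psi_+$. Item~1 follows
from Corollary~\ref{co:multi} and Proposition~\ref{pr:rigid}. For item~2,
restrict an embedding from Proposition~\ref{pr:flexible} to $\Psi$, which
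contains $X=Y$. \qed
\end{proof}

\section{Conclusions}

We have examined how far combination and extraction force a proposition to be
represented by certainty. On finite spaces with the finest question, the sets
that admit a numerical representation are exactly those outside $\G$. Among
fragments of propositional logic with equality and constants, exactly four force
certainty under variable-preserving homomorphisms. The same boundary occurs in
complexity theory \cite{ABISV}. Satisfiability is complete for $\mathrm{NP}$,
$\mathrm P$ or $\oplus\mathrm L$ for finite languages generating one of these
four, and it lies in $\mathrm{NL}$ for finite languages within any other
fragment.

Two extensions are left open. One is an exact criterion like
Theorem~\ref{th:finite} for infinite possibility spaces, where we have given
only sufficient conditions. The other is a version of
Theorem~\ref{th:dichotomy} for logics with more than two truth values.

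\end{document}
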